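\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{When Are Summary Statistics Easier to Learn than Posteriors?\\
Minimax Rates for Simulation-Based Inference\\ under H\"older Smoothness}
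\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based inference (SBI) compresses a dataset into a learned summary statistic and decodes that summary into a posterior. It has been suggested that a good summary takes fewer simulations to learn than a good posterior, but the oracle inequality for joint training only bounds the first error by the second. We determine the cost of the summary alone, with no assumption on the distribution or dependence structure of the data. Consider $N$ simulations, $e^T$ candidate summaries with values in $[0,1]^p$, $\beta$-H\"older decoders, and error measured by squared maximum mean discrepancy. For $\beta\ge p/4$, the optimal remainder in an oracle inequality for the summary is of order $T/N+(\sqrt T/N)^{4\beta/(4\beta+p)}$. For $\beta<p/4$, a third term $N^{-2\beta/p}$ appears, and it is necessary up to a logarithmic factor. The posterior cannot be estimated faster than $N^{-2\beta/(2\beta+p)}$, and the summary beats this rate exactly when $T=o(N^{p/(2\beta+p)})$. Unpenalized joint training misses the gain whenever its decoder class approximates the H\"older class well. We attain it with a reweighted criterion that gives the noise in every simulation the same total weight under every candidate. The analogous rate is sharp for the loss of mutual information when posterior densities on $[0,1]^d$ are bounded above and below and $\beta\ge(p+d)/4$.
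\end{abstract}

\section{Introduction}

In simulation-based inference (SBI), a dataset $X$ comes from a simulator whose likelihood cannot be evaluated. Inference on the parameter $\theta$ uses a training set $\{(\theta_i,X_i)\}_{i=1}^N$, in which $\theta_i$ is drawn from the prior $\Pi$ and $X_i$ is simulated at $\theta_i$. Each $X_i$ is an entire dataset, so its dimension can be very large. The usual response is to learn a low-dimensional summary $S(X)$, together with a decoder $W$ that maps the summary to an approximate posterior $\mu_W(\cdot|S(X))$ \citep{radev,litang}.

The two components are used differently. The decoder can be discarded: once a summary is available, approximate Bayesian computation or another local method can target the posterior given that summary. Information removed by the summary cannot be recovered in this way. The error that survives refinement is the \emph{compression error}, the average discrepancy between the posterior given $X$ and the posterior given $S(X)$.

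\citet{litang} build their method on this distinction. They argue, on heuristic and experimental grounds, that a useful summary should need fewer simulations than an accurate decoder (their Sections 2.2.1 and 5). Their oracle inequality does not express this advantage. It controls the compression error through the error of the fitted posterior, and so charges the summary for the full complexity of the decoder. This leaves two questions. How much of that charge is unavoidable? Does joint training pay only the unavoidable part?

\subsection{Main Contribution}

We answer both questions for H\"older decoders. To describe the results, let there be $e^T$ candidate summaries with values in $[0,1]^p$, let the decoders be $\beta$-H\"older, and measure errors by the squared maximum mean discrepancy (MMD) of a bounded kernel. The lower bounds need a mild nondegeneracy condition on the prior and the kernel. As in \citet{litang}, a procedure is compared with a constant multiple of the error of the best summary--decoder pair.

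For $\beta\ge p/4$, the smallest possible remainder in this comparison is of order
\begin{equation}\label{eq:intro}
 \frac TN+\Big(\frac{\sqrt T}{N}\Big)^{\frac{4\beta}{4\beta+p}}
\end{equation}
(Theorem~\ref{thm:mmd}). Let $D=\varepsilon^{-p/(2\beta)}$ be the number of basis functions that the decoder needs at accuracy $\varepsilon$. Then \eqref{eq:intro} says that the summary requires
\[
 N\asymp\frac{T+\sqrt{TD}}{\varepsilon}
\]
simulations, whereas the posterior requires $N\gtrsim D/\varepsilon$ even when a sufficient summary is known. The decoder thus enters only through the geometric mean of the two complexities. For $\beta<p/4$ the remainder gains the term $N^{-2\beta/p}$, which adds $D$ simulations. We show that this term is necessary up to a logarithmic factor.

The upper bound follows from an oracle inequality that holds for every simulator, every finite class of summaries and every linear sieve of decoders (Theorem~\ref{thm:oracle}). The difficulty is that each candidate induces its own design in summary space, which may be singular or very uneven, while the posterior spread varies with the data. Candidates therefore overfit by different amounts. Our main construction removes these differences for an arbitrary design without estimating the design or the noise (Lemma~\ref{lem:balanced}).

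Some correction of this kind is needed. With an expressive decoder class, joint training can prefer a statistic independent of $\theta$ to a sufficient one, at a cost of order $N^{-2\beta/(2\beta+p)}$. Ranking summaries by the exact test loss of their fitted decoders can incur the same cost (Theorem~\ref{thm:compare}).

We also treat the Kullback--Leibler (KL) divergence, for which the compression error is the loss of mutual information. If posterior densities on $[0,1]^d$ are bounded above and below and $\beta\ge(p+d)/4$, the optimal remainder is \eqref{eq:intro} with $p+d$ in place of $p$ (Theorem~\ref{thm:kl}).

\subsection{Related Works}

Summaries have been learned by regression \citep{fearnhead}, by maximizing measures of dependence \citep{chen}, and jointly with a posterior model \citep{radev}. \citet{frazier} study neural posterior estimation for a given summary. \citet{litang} and \citet{zhai} analyze joint learning and deduce approximate sufficiency from posterior accuracy. An argument of that kind cannot give a rate faster than the posterior rate.

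The exponent $4\beta/(4\beta+p)$ comes from nonparametric testing \citep{ingster}. The closest precedent for \eqref{eq:intro} is variable selection, where the candidates are coordinate projections. There \citet{comminges} obtain separation rates of the same form in Gaussian white noise. The lower bound for the two terms in \eqref{eq:intro} is a standard argument from this literature. What is new is that this rate is attainable for arbitrary summaries, designs and heteroscedastic responses, without correct specification, and that in this generality it fails for rough decoders.

Our criterion estimates the risk of an ideal decoder without learning that decoder accurately. This idea is familiar from variance estimation \citep{hall}, higher-order influence functions \citep{robins}, and the estimation of learnability \citep{kong}. It also underlies the nearest-neighbor selection methods of \citet{azadkia} and \citet{huang}. Controlling the diagonal of a quadratic form to handle heteroscedasticity goes back at least to \citet{rao}; see also \citet{kline}. \citet{saunderson} construct correlation matrices that annihilate a subspace of low leverage, and \citet{cohen} show that reweighting few rows can make all leverages small. Lemma~\ref{lem:balanced} combines these two ideas with a recursion over scales. The lower bound for rough decoders uses Poisson moment matching in the manner of \citet{wu}.

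\subsection{Notation}

The prior $\Pi$ is fixed and known. A \emph{simulator} is any joint law of $(\theta,X)$ on standard Borel spaces with first marginal $\Pi$. The training pairs are i.i.d.\ from this law; nothing is assumed about the observations within $X$. We write $\mu^*(\cdot|X)$ and $\mu^*(\cdot|S(X))$ for the two posteriors, and $[K]=\{1,\dots,K\}$.

For a matrix $B$, $\diag(B)$ is its diagonal part, and $\|B\|_{\rm F}$ and $\|B\|_{\rm op}$ are its Frobenius and operator norms. For a Hilbert space $\cH$ and $u,v\in\cH^N$, put $\ip{u}{Bv}=\sum_{i,j}B_{ij}\ip{u_i}{v_j}$. Semidefinite inequalities between matrices extend to these forms, coordinate by coordinate.

The H\"older norm $\|u\|_\beta$ is the maximum of the sup norms of the derivatives of order less than $\beta$ and the $(\beta+1-\lceil\beta\rceil)$-H\"older seminorms of those of order $\lceil\beta\rceil-1$. Constants $c,C$ may change from line to line.

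\subsection{Organization}

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} gives the oracle inequality, the minimax rates, and the comparison with joint training. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Summary Learning with a Balanced Criterion}\label{sec:method}

\subsection{Compression Error and Joint Training}

Let $\kappa(\theta,\theta')=\ip{\phi(\theta)}{\phi(\theta')}$ be a kernel, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space $\cH$. This covers the Gaussian kernel and its sliced version at any bandwidth, normalized to have maximum one. Define
\[
 Y=\phi(\theta),\qquad f(X)=\E[Y|X],\qquad f_S(s)=\E[Y|S(X)=s],\qquad g_W(s)=\int\phi\,{\rm d}\mu_W(\cdot|s).
\]
The posterior error and the compression error are
\begin{align*}
 \cE(S,W)&=\E\,{\rm MMD}^2\big(\mu^*(\cdot|X),\mu_W(\cdot|S(X))\big)=\E\|f(X)-g_W(S(X))\|^2,\\
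 \cC(S)&=\E\,{\rm MMD}^2\big(\mu^*(\cdot|X),\mu^*(\cdot|S(X))\big)=\E\|f(X)-f_S(S(X))\|^2 .
\end{align*}
By orthogonality of conditional expectations,
\begin{equation}\label{eq:pyth}
 \cE(S,W)=\cC(S)+\E\|f_S(S(X))-g_W(S(X))\|^2 .
\end{equation}
Up to a term free of $(S,W)$, the joint estimator of \citet{litang} minimizes
\begin{equation}\label{eq:joint}
 \frac1N\sum_{i=1}^N\|Y_i-g_W(S(X_i))\|^2 .
\end{equation}

Suppose that $g_W$ ranges over the span of $K$ basis functions. The minimum of \eqref{eq:joint} over $W$ is then $N^{-1}\ip{\mathbf Y}{(I-P_S)\mathbf Y}$, where $\mathbf Y=(Y_1,\dots,Y_N)$ and $P_S$ is a projection of rank at most $K$. The noise enters this form in two ways. The off-diagonal entries produce centered fluctuations of order $\sqrt K/N$. The diagonal of $P_S$ produces a bias that depends on $S$ and can be as large as $K/N$. We therefore replace $I-P_S$ by a matrix with unit diagonal.

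\subsection{Balanced Matrices}

Fix nested linear spaces $\{0\}=\cF_0\subseteq\cF_1\subseteq\cdots$ of measurable real functions on the summary space, with $\dim\cF_k\le k$. Let $\cF_k\otimes\cH$ consist of the finite sums $\sum_jv_j(\cdot)h_j$ with $v_j\in\cF_k$ and $h_j\in\cH$. The approximation errors of a decoder are
\[
 \delta_k(W)=\inf_{v\in\cF_k\otimes\cH}\ \sup_s\|g_W(s)-v(s)\|\le1 .
\]

Ideally we would use a positive semidefinite matrix with unit diagonal that annihilates $\cF_K$. No such matrix exists if some design point has leverage one. We therefore allow part of the diagonal to be supplied at coarser levels.

\begin{definition}\label{def:balanced}
Let $K=2^J$, $k_l=K/2^l$ for $0\le l\le J$, and $k_{J+1}=0$. An $N\times N$ matrix $B$ is \emph{balanced at level $K$} for the points $s_1,\dots,s_N$ if $\diag(B)=I$ and $B=B_0+\dots+B_{J+1}$, where the $B_l$ are symmetric and
\begin{enumerate}
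\item $0\preceq B_l\preceq2\diag(B_l)$ for every $l$;
\item $B_l\,(v(s_1),\dots,v(s_N))^T=0$ for every $l$ and every $v\in\cF_{k_l}$;
\item $\tr B_l\le2k_{l-1}$ for $l\ge1$.
\end{enumerate}
\end{definition}

For example, suppose that $\cF_K$ consists of the functions constant on $K$ cells, each of which contains at least two points. Put $B_{ii}=1$, put $B_{ij}=-1/(m-1)$ when $i\ne j$ lie in the same cell of $m$ points, and put $B_{ij}=0$ otherwise. This matrix is balanced, and $N^{-1}\ip{\mathbf Y}{B\mathbf Y}$ is a weighted average of the unbiased within-cell variances. The next lemma extends this example to every sieve and every design.

\begin{lemma}\label{lem:balanced}
For any points $s_1,\dots,s_N$ and any $K=2^J$, there is a balanced matrix with $\|B-I\|_{\rm F}\le7\sqrt K$. Every balanced matrix satisfies $0\preceq B\preceq2I$ and, for every decoder $W$ and $G=(g_W(s_i))_{i\le N}$,
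\begin{equation}\label{eq:bias}
 \ip{G}{BG}\le2N\delta_K(W)^2+16\sum_{k=0}^{K-1}\delta_k(W)^2 .
\end{equation}
\end{lemma}

Let $B_{S,K}$ be the balanced matrix for $S(X_1),\dots,S(X_N)$ that is closest to $I$ in Frobenius norm. The balanced matrices form a compact convex set whose graph is closed in the values of the basis functions. Hence $B_{S,K}$ is unique and measurable. Given a class $\cS$ of summaries, a finite set $\cK$ of powers of two, and $t>0$, our estimator is
\begin{equation}\label{eq:est}
 (\wh S,\wh K)\in\underset{S\in\cS,\,K\in\cK}{\arg\min}\Big\{\wh R_K(S)+C_0\frac{\sqrt{Kt}+t}{N}\Big\},
 \qquad
 \wh R_K(S)=\frac1N\sum_{i,j=1}^N(B_{S,K})_{ij}\,\kappa(\theta_i,\theta_j).
\end{equation}
Here $C_0$ is an absolute constant. If $\cK$ has one element, the penalty plays no role.

\subsection{Computation}

For a given summary, $B_{S,K}$ solves a semidefinite program that does not involve the parameters $\theta_i$. The proof of Lemma~\ref{lem:balanced} also gives a more concrete choice. One fits the decoder by weighted least squares, multiplying the weight of each pair by $1/(1-\text{leverage})$ and capping the leverages at $1/2$. At most $2K$ pairs reach the cap, and their missing weight is passed to a fit of half the dimension. As with \eqref{eq:joint}, our guarantees concern the global minimizer over $\cS$. We make no claim about the cost of that search.

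\section{Theoretical Investigation}\label{sec:theory}

\subsection{Oracle Inequality}

\begin{assumption}\label{ass:class}
The class $\cS$ is fixed before training and has at most $M$ elements, where $M\ge2$. We write $T=\log M$.
\end{assumption}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
There are absolute constants $C_0$ and $C$ with the following property. Under Assumption~\ref{ass:class}, let $\alpha\in(0,1)$ and $t=\log(7M|\cK|/\alpha)$. For every simulator, every $S\in\cS$ and every decoder $W$, with probability at least $1-\alpha$,
\[
 \cC(\wh S)\le C\bigg[\cE(S,W)+\frac tN+\min_{K\in\cK}\bigg\{\delta_K(W)^2+\frac1N\sum_{k=0}^{K-1}\delta_k(W)^2+\frac{\sqrt{Kt}}{N}\bigg\}\bigg].
\]
If $\cK=\{K\}$, the same bound holds for $\E\,\cC(\wh S)$ with $T$ in place of $t$.
\end{theorem}

\begin{remark}
For a decoder with $K$ parameters, the bound of \citet[Theorem~4]{litang} has a remainder of order $(T+K)/N$, up to logarithms and the normalization of the kernel. In Theorem~\ref{thm:oracle} the noise contributes only $(T+\sqrt{TK})/N$. The sum over $k$ is the price of design points with high leverage. It is $O(1/N)$ when the approximation errors are square summable. The dimension of $X$ does not appear, except through $T$ and the two kinds of approximation error.
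\end{remark}

\begin{remark}
Infinite classes, such as neural networks, are handled by passing to a net. Suppose that $\cS$ has sup-norm covering numbers at most $(T_1/u)^{T_2}$ and that $g_W$ is H\"older continuous. A net of radius $N^{-C}$ changes $\cE(S,W)$ by $O(1/N)$ and has $T\lesssim T_2\log(T_1N)$. Taking $\cK$ to be all powers of two up to $N$ selects the level automatically, at the price of adding $O(\log\log N)$ to $t$.
\end{remark}

\subsection{Example 1: H\"older Decoders under MMD}

Let the summaries take values in $[0,R]^p$ with $R\ge1$, and put $V=R^p$. We allow $R$ to grow because a concentrated posterior changes quickly with the summary, which corresponds to a large domain after rescaling. For $\beta>0$ and $\Lambda\ge2$, let
\[
 \cW_\beta=\big\{W:\ \|\ip{g_W(\cdot)}{h}\|_\beta\le\Lambda\ \text{ for all }h\in\cH\text{ with }\|h\|\le1\big\}.
\]
The best remainder in an oracle inequality with leading constant $A$ is
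\begin{equation}\label{eq:rho}
 \rho_A(N,M)=\sup_{|\cS|\le M}\ \inf_{\wh S}\ \sup_{\text{simulators}}
 \Big\{\E\,\cC(\wh S)-A\inf_{S\in\cS,\,W\in\cW_\beta}\cE(S,W)\Big\}.
\end{equation}
The first supremum runs over data spaces and classes of summaries on them. The infimum runs over all rules, possibly randomized, that select an element of $\cS$ from $N$ training pairs. A restriction to $\cS$ is needed, since an injective encoding of $X$ is always sufficient.

For the lower bounds we use the following condition. It holds for the Gaussian kernel and any atomless prior.

\begin{assumption}\label{ass:prior}
There is a function $\tau$ with values in $\{-1,1\}$ such that $\int\tau\,{\rm d}\Pi=0$ and $\Delta:=\int\tau\phi\,{\rm d}\Pi\ne0$.
\end{assumption}

\begin{theorem}[Minimax rate]\label{thm:mmd}
Let $\zeta=\min(1,2\beta/p)$. Put $\ell=\log(eN/V)$ if $2\beta=p$, and $\ell=1$ otherwise. There is an absolute constant $A_0\ge1$ such that, for $A\ge A_0$, $M\ge2$ and $N\ge\max(T,V)$,
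\[
 \rho_A(N,M)\le C\bigg\{\frac TN+\Big(\frac{\sqrt{TV}}{N}\Big)^{\frac{4\beta}{4\beta+p}}+\ell\Big(\frac VN\Big)^{\zeta}\bigg\},
\]
and the estimator \eqref{eq:est} with a piecewise polynomial sieve attains this bound. If in addition Assumption~\ref{ass:prior} holds and $N\ge N_0$, then
\[
 \rho_A(N,M)\ge c\bigg\{\frac TN+\Big(\frac{\sqrt{TV}}{N}\Big)^{\frac{4\beta}{4\beta+p}}+\Big(\frac V{N\log N}\Big)^{\zeta}\bigg\}.
\]
Here $C$ depends only on $(\beta,p,\Lambda)$, and $c,N_0$ depend only on $(\beta,p,A,\|\Delta\|)$. In particular, if $V=1$ and $\beta\ge p/4$, then $\rho_A(N,M)$ is of the order \eqref{eq:intro}.
\end{theorem}

\begin{remark}
The three terms have different sources. The first is the cost of searching the class. The second is the cost of detecting a smooth dependence of $\theta$ on one of the candidates. Both are present even when one candidate is exactly sufficient and all candidates are uniformly distributed. The third arises because two summaries can differ only on cells so light that they rarely contain two simulations. Its proof uses atomic designs and a best candidate that is only approximately sufficient.
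\end{remark}

\begin{remark}\label{rem:entropy}
The gain uses the linear approximability of the decoders, and cannot be derived from covering numbers alone. Under Assumption~\ref{ass:prior}, for $8\le J\le e^{N/2}$ there are two summaries and $J$ decoders for which every selection rule has worst-case compression error at least $c\log J/N$, even though some pair is exact. See Appendix~\ref{app:planted}.
\end{remark}

\subsection{Example 2: Loss of Mutual Information}

With the KL divergence in place of ${\rm MMD}^2$, the compression error is $I(\theta;X)-I(\theta;S(X))$. This is the quantity targeted by \citet{radev} and by the mutual-information objective of \citet{chen}.

Let $\Pi$ be uniform on $[0,1]^d$, let $R=1$, and fix $b,\Lambda\ge2$. We consider the simulators whose posterior densities take values in $[1/b,b]$. The decoders are the conditional densities $W(\theta,s)$ with values in $[1/b,b]$ and $\|W\|_\beta\le\Lambda$ on $[0,1]^{d+p}$. Let $\rho_A^{\rm KL}$ be the corresponding version of \eqref{eq:rho}.

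\begin{theorem}[Mutual information]\label{thm:kl}
There is $A_1=A_1(b)$ such that, for $A\ge A_1$ and $2\le M\le e^N$,
\[
 c\bigg\{\frac TN+\Big(\frac{\sqrt T}{N}\Big)^{\frac{4\beta}{4\beta+p+d}}\bigg\}
 \le\rho_A^{\rm KL}(N,M)\le
 C\bigg\{\frac TN+\Big(\frac{\sqrt T}{N}\Big)^{\frac{4\beta}{4\beta+p+d}}+N^{-\frac{2\beta}{p+d}}\bigg\},
\]
where $c,C$ depend only on $(\beta,p,d,b,\Lambda)$. The two bounds have the same order when $\beta\ge(p+d)/4$.
\end{theorem}

For comparison, the classical rate for estimating a conditional density of this smoothness is $N^{-2\beta/(2\beta+p+d)}$; see \citet{efromovich}.

\subsection{Comparison with Posterior Estimation and Joint Training}

We return to the setting of Example 1. Call a summary \emph{smoothly sufficient} if $\mu^*(\cdot|X)=\mu_W(\cdot|S(X))$ for some $W\in\cW_\beta$. Part (a) below is the classical rate of \citet{stone}. We include it because its proof is needed for part (c).

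\begin{theorem}\label{thm:compare}
Let $r_N=(V/N)^{2\beta/(2\beta+p)}$. Under Assumption~\ref{ass:prior}, there are $c,N_0$, depending only on $(\beta,p,\|\Delta\|)$, such that the following hold for $N\ge\max(V,N_0)$.
\begin{enumerate}
\item[(a)] \emph{Posterior estimation.} There is a summary $S$ such that, for every amortized posterior estimator, some simulator makes $S$ smoothly sufficient and makes the posterior error at least $cr_N$ with probability at least $1/2$.

\item[(b)] \emph{Training loss.} There are a simulator, a smoothly sufficient summary $S_1$, and a summary $S_2$ independent of $\theta$ with $\cC(S_2)\ge cr_N$, with the following property. Let $\cW'$ be any decoder class such that
\[
 \sup_{W\in\cW_\beta}\ \inf_{W'\in\cW'}\ \sup_s\|g_W(s)-g_{W'}(s)\|^2\le cr_N .
\]
Then, with probability at least $1/2$, the infimum of \eqref{eq:joint} over $\cW'$ is strictly smaller for $S_2$ than for $S_1$.

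\item[(c)] \emph{Test loss.} There are a summary $S_1$ and a two-valued summary $S_2$ with the following property. Let $\wh W_1$ be any decoder fitted from the pairs $(\theta_i,S_1(X_i))$, and let $\wh W_2$ be the empirical conditional law of $\theta$ given $S_2$. For some simulator, $S_1$ is smoothly sufficient, $\cC(S_2)\ge cr_N$, and $\cE(S_2,\wh W_2)<\cE(S_1,\wh W_1)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The two standard criteria err in opposite directions. The training loss favors a summary that lets the decoder overfit, while the test loss favors one whose decoder is easy to fit.

For $V=1$ and any $\beta>0$, Theorem~\ref{thm:mmd} shows that $\rho_A(N,M)=o(r_N)$ if and only if $T=o(N^{p/(2\beta+p)})$. As an example, take Lipschitz decoders, $p=4$ and bounded $M$. The optimal rate for the summary is then $N^{-1/2}$, while the posterior and the two criteria in Theorem~\ref{thm:compare} are limited to $N^{-1/3}$.

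\section{Discussion}\label{sec:discussion}

For H\"older decoders, the suggestion of \citet{litang} holds in a definite range. The summary is easier to learn than the posterior when the summary class is less complex than the decoder needed for optimal posterior estimation. When the summary class is the more complex of the two, the remainder is of order $T/N$ and there is no such gain in the worst case. Our results count only the simulations used to learn the summary. A later refinement for an observed dataset has its own cost.

Three gaps remain. The third term in Theorem~\ref{thm:mmd} is determined only up to logarithmic factors. We do not know whether that term is needed when some candidate is promised to be exactly sufficient. For the KL divergence, we have not settled the case $\beta<(p+d)/4$, or the case of densities that are not bounded above and below. We also report no experiments. It would be useful to learn whether leverage weights computed from the last layer of a neural decoder improve summaries trained by gradient descent.

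\appendix

\section{Proof of Main Results}

The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:oracle}}

We need a Hanson--Wright inequality for bounded vectors.

\begin{lemma}\label{lem:hw}
Let $e_1,\dots,e_N\in\cH$ be independent and centered, with $\|e_i\|\le2$. Let $H$ be symmetric, with zero diagonal and $\|H\|_{\rm op}\le1$. For $t>0$, with probability at least $1-2e^{-t}$,
\[
 |\ip{e}{He}|\le C\big(\|H\|_{\rm F}\sqrt t+t\big),
\]
where $C$ is absolute.
\end{lemma}

Fix a summary $S$ and a level $K$. Write $s_i=S(X_i)$, $B=B_{S,K}$, $F=(f_S(s_i))_{i\le N}$ and $e=\mathbf Y-F$. Since $B$ has unit diagonal,
\begin{equation}\label{eq:expand}
 N\wh R_K(S)=\sum_{i=1}^N\|e_i\|^2+\ip{e}{(B-I)e}+2\ip{e}{BF}+\ip{F}{BF}.
\end{equation}

Conditionally on $s_1,\dots,s_N$, the matrix $B$ and the vector $F$ are fixed, and the $e_i$ are independent, centered and bounded by $2$. Lemma~\ref{lem:balanced} gives $\|B-I\|_{\rm op}\le1$ and $\|B-I\|_{\rm F}\le7\sqrt K$. By Lemma~\ref{lem:hw}, with probability at least $1-2e^{-t}$,
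\[
 |\ip{e}{(B-I)e}|\le C(\sqrt{Kt}+t).
\]
Next, $B^2\preceq2B$ gives $\sum_i\|(BF)_i\|^2\le2\ip{F}{BF}$. By Hoeffding's inequality, with probability at least $1-2e^{-t}$,
\[
 2|\ip{e}{BF}|\le C\sqrt{t\ip{F}{BF}}\le\ip{F}{BF}+C't .
\]

For the first term of \eqref{eq:expand}, put $\wh R_*=N^{-1}\sum_i\|Y_i-f(X_i)\|^2$, which does not depend on $(S,K)$. The variables
\[
 Z_i=\|e_i\|^2-\|Y_i-f(X_i)\|^2=\ip{f(X_i)-f_S(s_i)}{\,2Y_i-f(X_i)-f_S(s_i)}
\]
are i.i.d., with $\E Z_i=\cC(S)$, $|Z_i|\le4$ and $\E Z_i^2\le16\,\cC(S)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
 \Big|\sum_iZ_i-N\cC(S)\Big|\le\tfrac12N\cC(S)+Ct .
\]

Let $\gamma_K=C_0(\sqrt{Kt}+t)/N$ with $C_0$ large enough. By a union bound, with probability at least $1-6M|\cK|e^{-t}$, every pair $(S,K)$ satisfies
\begin{equation}\label{eq:sandwich}
 \tfrac12\cC(S)-\gamma_K\le\wh R_K(S)-\wh R_*\le\tfrac32\cC(S)+\tfrac2N\ip{F}{BF}+\gamma_K .
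\end{equation}
The lower bound in \eqref{eq:sandwich} requires no regularity of $f_S$.

Now let $(S,W)$ be the comparator in the theorem, and put $G=(g_W(s_i))_{i\le N}$. Since $0\preceq B\preceq2I$,
\[
 \ip{F}{BF}\le2\ip{G}{BG}+4\sum_i\|f_S(s_i)-g_W(s_i)\|^2 .
\]
The last sum does not depend on $K$, and its terms lie in $[0,4]$. By Bernstein's inequality and \eqref{eq:pyth}, it is at most $2N\cE(S,W)+Ct$ with probability at least $1-e^{-t}$. The total failure probability is at most $\alpha$. Outside the failure event, \eqref{eq:est} and \eqref{eq:sandwich} give, for every $K\in\cK$,
\[
 \tfrac12\cC(\wh S)\le\wh R_{\wh K}(\wh S)+\gamma_{\wh K}-\wh R_*
 \le\wh R_K(S)+\gamma_K-\wh R_*
 \le C\Big\{\cE(S,W)+\frac{\ip{G}{BG}}N+\gamma_K\Big\}.
\]
Inequality \eqref{eq:bias} proves the first claim. If $\cK=\{K\}$, then $\wh S$ does not depend on $\alpha$, and integrating over $\alpha$ proves the second. \qed

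\subsection{Proof of Theorem~\ref{thm:mmd}}

\paragraph{Upper bound.}
Let $\cF_k$ consist of the piecewise polynomials of degree less than $\beta$ on the finest dyadic partition of $[0,R]^p$ for which this space has dimension at most $k$. Put $\cF_k=\{0\}$ if there is no such partition. Let $W\in\cW_\beta$. The Taylor coefficients of $\ip{g_W}{h}$ are bounded linear functionals of $h$, so the piecewise Taylor polynomial has the form $\ip{v}{h}$ with $v\in\cF_k\otimes\cH$. Taylor's theorem then gives
\[
 \delta_k(W)\le C\min\{1,(V/k)^{\beta/p}\}.
\]
Let $K$ be the largest power of two not exceeding $\min\{N,\,V(N/\sqrt{TV})^{2p/(4\beta+p)}\}$. Then
\[
 \delta_K(W)^2+\frac{\sqrt{KT}}N\lesssim\Big(\frac{\sqrt{TV}}N\Big)^{\frac{4\beta}{4\beta+p}}+\Big(\frac VN\Big)^{\frac{2\beta}p},
 \qquad
 \frac1N\sum_{k=0}^{N-1}\delta_k(W)^2\lesssim\ell\Big(\frac VN\Big)^{\zeta}.
\]
Since $(V/N)^{2\beta/p}\le(V/N)^\zeta$, Theorem~\ref{thm:oracle} gives the upper bound. If $V=1$ and $\beta\ge p/4$, then $\ell N^{-\zeta}\lesssim N^{-4\beta/(4\beta+p)}$, so the third term is absorbed by the second.

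\paragraph{A family of decoders.}
The lower bounds use the decoders
\[
 \mu_W({\rm d}\theta|s)=\{1+u(s)\tau(\theta)\}\,\Pi({\rm d}\theta),
 \qquad g_W=y_0+u\Delta,\qquad y_0=\int\phi\,{\rm d}\Pi .
\]
They belong to $\cW_\beta$ when $\|u\|_\beta\le1/2$. Placing smooth bumps with disjoint supports on a grid gives the following fact. For each $K\ge1$ there are $K$ \emph{grid points} in $[0,R]^p$ such that any values in $[-a_K,a_K]$ at these points extend to a function with $\|u\|_\beta\le1/2$, where
\begin{equation}\label{eq:cube}
 a_K=c\min\{1,(V/K)^{\beta/p}\}\le\tfrac12 .
\end{equation}

\paragraph{Lower bound: the first two terms.}
Let $\nu$ be the uniform law on $[0,R]^p$. Take $X=(U_1,\dots,U_M)$ with $U_j\in[0,R]^p$, and $S_j(X)=U_j$. Let $\psi_1,\dots,\psi_K$ be functions of $(\theta,s)$ with disjoint supports such that
\begin{equation}\label{eq:psi}
 |\psi_k|\le\tfrac12,\qquad\int\psi_k\,{\rm d}\Pi\equiv0,\qquad\int\psi_k\,{\rm d}\nu\equiv0,\qquad\iint\psi_k^2\,{\rm d}\Pi\,{\rm d}\nu=\frac vK .
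\end{equation}
For $j\in[M]$ and $\omega\in\{-1,1\}^K$, let $P_{j,\omega}$ have density $1+\sum_k\omega_k\psi_k(\theta,U_j)$ with respect to $\Pi\otimes\nu^{\otimes M}$. Under $P_{j,\omega}$ the prior is $\Pi$, the summary $S_j$ is sufficient, and every other candidate is independent of $\theta$.

\begin{lemma}\label{lem:planted}
If $Nv\le\max(T/2,\sqrt{KT})$, then every selection rule satisfies $P_{j,\omega}^{\otimes N}(\wh S\ne S_j)\ge1/7$ for some $(j,\omega)$.
\end{lemma}

For $0<h\le1$, divide $[0,R]^p$ into $K=\lceil R/h\rceil^p\ge Vh^{-p}$ equal cubes. Let $\chi_k$ be a copy, rescaled to the $k$th cube, of a fixed nonzero smooth function with integral zero and compact support in $(0,1)^p$. Put $\psi_k=a\tau(\theta)\chi_k(s)$. If $a\le ch^\beta$, then \eqref{eq:psi} holds with $v\asymp a^2$, and the true decoder lies in $\cW_\beta$. The infimum in \eqref{eq:rho} is therefore zero, and every wrong candidate has compression error $v\|\Delta\|^2$.

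Lemma~\ref{lem:planted} applies to each of the choices
\[
 h=1,\quad a^2=cT/N,
 \qquad\text{and}\qquad
 h=(\sqrt{TV}/N)^{2/(4\beta+p)},\quad a=ch^\beta .
\]
For the second choice, note that $Nh^{2\beta}=\sqrt{TVh^{-p}}\le\sqrt{KT}$. This gives the first two terms.

\paragraph{Lower bound: the third term.}
For a pair $q=(q^+,q^-)$ of probability vectors on $[K]$, define the overlap
\[
 O(q)=\sum_{k=1}^K\frac{2q_k^+q_k^-}{q_k^++q_k^-}\in[0,1],
\]
with $0/0=0$. If $\sigma$ is a uniform sign and $U|\sigma\sim q^\sigma$, then $O(q)=\E\,{\rm Var}(\sigma|U)$.

\begin{lemma}\label{lem:match}
Fix $\eta\in(0,1/8]$. For all large $m$ there are an integer $K\le C\eta^{-1}m\log m$ and two laws $Q_0,Q_1$ on pairs $q$ such that, as $m\to\infty$:
\begin{enumerate}
\item[(i)] $Q_0\{O(q)\le2\eta\}\to1$ and $Q_1\{O(q)\ge1/2\}\to1$.
\item[(ii)] Draw $q\sim Q_i$, and then $m$ independent points from each of $q^+$ and $q^-$. The total variation distance between the laws of these $2m$ points for $i=0$ and for $i=1$ tends to zero.
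\end{enumerate}
\end{lemma}

Take $\eta=1/(16A)$ and $m\le N$, and put $w=m/(2N)$ and $a=a_{K+1}$. Identify $\{0,1,\dots,K\}$ with $K+1$ grid points. Given two pairs $q,q'$, define $X=(\sigma,U,U')$ as follows.
\begin{itemize}
\item With probability $1-w$, $X=(0,0,0)$.
\item With probability $w$, $\sigma$ is a uniform sign, and $U\sim q^\sigma$ and $U'\sim q'^{\sigma}$ are conditionally independent.
\end{itemize}
Let $\theta|X\sim(1+a\sigma\tau)\Pi$, so that the prior is $\Pi$. The candidates are $S_1=U$ and $S_2=U'$. Their compression errors are
\[
 \cC(S_1)=wa^2\|\Delta\|^2O(q),\qquad\cC(S_2)=wa^2\|\Delta\|^2O(q').
\]
By \eqref{eq:cube}, the posterior given either summary is represented by a decoder in $\cW_\beta$. Hence $\inf_{W\in\cW_\beta}\cE(S_j,W)=\cC(S_j)$ for $j=1,2$.

Compare the two mixtures $(q,q')\sim Q_0\otimes Q_1$ and $(q,q')\sim Q_1\otimes Q_0$. The law of the pairs $(\theta_i,\sigma_i)$ does not depend on $(q,q')$. With probability tending to one as $m\to\infty$, at most $m$ of the $\sigma_i$ are nonzero. On this event the training set can be assembled from these pairs and from $m$ draws from each of $q^\pm$ and $q'^\pm$. By Lemma~\ref{lem:match}(ii), the two mixture laws of the training set are $o(1)$ apart in total variation.

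Consequently, under one of the two mixtures, a given rule selects the summary drawn from $Q_1$ with probability at least $1/2-o(1)$. By Lemma~\ref{lem:match}(i), the average over that mixture of the expression in braces in \eqref{eq:rho} is at least
\[
 wa^2\|\Delta\|^2\big\{\tfrac14-2A\eta-o(1)\big\}=wa^2\|\Delta\|^2\big\{\tfrac18-o(1)\big\}.
\]
Thus there is $m_0=m_0(A)\ge2$ such that, for $m_0\le m\le N$,
\[
 \rho_A(N,M)\ge c\,\frac mN\min\Big\{1,\Big(\frac V{m\log m}\Big)^{2\beta/p}\Big\}.
\]
The choice $m=N$ gives $c\{V/(N\log N)\}^{2\beta/p}$. The choice $m=\lceil V/\log N\rceil$ gives $cV/(N\log N)$, provided that $m\ge m_0$. If this $m$ is smaller than $m_0$, then $V/(N\log N)\lesssim T/N$, which has already been shown to be a lower bound. Together these give the third term. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

The proof of Theorem~\ref{thm:oracle} uses only that the pairs $(Y_i,X_i)$ are i.i.d.\ and that $\|Y_i\|\le1$. We apply it to the usual classification form of density ratio estimation.

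For each training pair, draw an independent fair label $\widetilde Y\in\{0,1\}$. Put $\widetilde\theta=\theta$ if $\widetilde Y=1$, and draw $\widetilde\theta$ independently from $\Pi$ otherwise. Use the covariate $\widetilde X=(\widetilde\theta,X)$ and the summaries $\widetilde S=(\widetilde\theta,S(X))\in[0,1]^{d+p}$.

Let $r(\theta,x)$ and $r_S(\theta,s)$ be the posterior densities given $X$ and given $S(X)$. Both take values in $[1/b,b]$. The covariate has density $(1+r)/2$ with respect to the product of $\Pi$ and the law of $X$, and
\[
 \E[\widetilde Y|\widetilde X]=\frac r{1+r},\qquad\E[\widetilde Y|\widetilde S]=\frac{r_S}{1+r_S}.
\]
For a decoder $W$, take $g_W=W/(1+W)$. Its H\"older norm is bounded in terms of $(\beta,p,d,\Lambda)$. The map $x\mapsto x/(1+x)$ is bi-Lipschitz on $[1/b,b]$. Moreover, for densities $r_1,r_2$ with values in that interval,
\[
 \frac1{2b}\int(r_1-r_2)^2\le{\rm KL}(r_1\|r_2)\le\frac b2\int(r_1-r_2)^2 .
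\]
Hence the quantities $\cC$ and $\cE$ of the classification problem agree with their KL versions up to factors depending only on $b$. The upper-bound argument for Theorem~\ref{thm:mmd}, with $V=1$ and dimension $p+d$, now gives the upper bound. When $2\beta\ge p+d$, the third term in that argument is absorbed by the second.

For the lower bound, divide $[0,1]^{d+p}$ into $K=\lceil1/h\rceil^{p+d}$ equal cubes. On each cube let $\psi_k$ be $a$ times the product of a mean-zero bump in $\theta$ and a mean-zero bump in $s$. If $a\le ch^\beta$, then \eqref{eq:psi} holds with $v\asymp a^2$, and the true posterior is an admissible decoder. Every wrong candidate has KL compression error at least $v/(2b)$. Apply Lemma~\ref{lem:planted} with $h=1$ and $a^2=cT/N$, and again with $h=(\sqrt T/N)^{2/(4\beta+p+d)}$ and $a=ch^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

Let $K=\lceil Nr_N\rceil$, so that $N^{p/(2\beta+p)}\le K\le N$. Put $a=c_1\sqrt{K/N}$ for a small constant $c_1$. Then $a^2\asymp r_N$, and $a\le a_{2K}$ by \eqref{eq:cube}. All summaries below take values in a set of $2K$ grid points.

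\paragraph{Part (a).}
Let $X=S(X)=U=(k,\iota)$ be uniform on $[K]\times\{-1,1\}$. For $\omega\in\{-1,1\}^K$, let $\theta|U\sim(1+a\iota\omega_k\tau)\Pi$. Then $S$ is smoothly sufficient.

Let $\wh g(k,\iota)$ be the kernel mean of an estimated posterior, and let $z_{k,\iota}$ be $\ip{\wh g(k,\iota)-y_0}{\Delta}/(a\|\Delta\|^2)$, clipped to $[-1,1]$. The posterior error is at least
\[
 \frac{a^2\|\Delta\|^2}{2K}\sum_{k,\iota}(\iota\omega_k-z_{k,\iota})^2\ge a^2\|\Delta\|^2(1-2\varrho),
 \qquad\varrho=\frac1{2K}\sum_{k,\iota}\iota\omega_kz_{k,\iota}.
\]
Draw $\omega$ uniformly. The likelihood factorizes over $k$, so the $\omega_k$ are independent given the training set. Let $b_k$ be their conditional means. Then $\E|b_k|$ is the total variation distance between the laws of the training set given $\omega_k=1$ and given $\omega_k=-1$.

Changing $\omega_k$ alone gives a KL divergence of $(N/K)\,a\log\frac{1+a}{1-a}\le4c_1^2$. By Pinsker's inequality and convexity, $\E|b_k|\le\sqrt2c_1$. The conditional variance of $\varrho$ is at most $1/K$, so
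\[
 \E|\varrho|\le\sqrt2c_1+K^{-1/2}\le1/200
\]
for small $c_1$ and large $N$. By Markov's inequality, there is an $\omega$ for which the posterior error is at least $0.9\,a^2\|\Delta\|^2$ with probability at least $0.9$.

\paragraph{Part (b).}
Let $X=(\sigma,U)$, where $\sigma$ is a uniform sign and $U$ is independent and uniform on $[K]$. Let $\theta|X\sim(1+a\sigma\tau)\Pi$. Let $S_1$ encode $\sigma$ by two grid points, and let $S_2=U$. Then $S_1$ is smoothly sufficient, $S_2$ is independent of $\theta$, and $\cC(S_2)=a^2\|\Delta\|^2$. Joint training selects the summary with the larger value of
\[
 \Gamma(S)=\sup_{W'\in\cW'}\sum_{i=1}^N\big\{\|Y_i-y_0\|^2-\|Y_i-g_{W'}(S(X_i))\|^2\big\}.
\]

For $S_1$, no decoder does better than the two group means. Hence
\[
 \Gamma(S_1)\le\sum_\pm N_\pm\|\overline Y_\pm-y_0\|^2,
\]
where $N_\pm$ and $\overline Y_\pm$ are the group sizes and means. The right side has expectation at most $Na^2+2$. So $\Gamma(S_1)\le10(c_1^2K+2)$ with probability at least $0.9$.

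For $S_2$, put $Z_k=\sum_{i:U_i=k}(Y_i-y_0)$. Then $\E\|Z_k\|^2\le N/K$. Since $\E[\tau(\theta)\ip{Y-y_0}{\Delta}]=\|\Delta\|^2$, we also have $\E\ip{Z_k}{\Delta}^2\ge\|\Delta\|^4N/K$. Because $N\ge K$, we have $\E\ip{Z_k}{\Delta}^4\le C(N/K)^2$. H\"older's inequality then gives $\E|\ip{Z_k}{\Delta}|\ge2c_2\sqrt{N/K}$, for some $c_2\in(0,1]$ depending only on $\|\Delta\|$. By the bounded differences inequality and Markov's inequality, for large $N$ the bounds
\[
 \sum_k|\ip{Z_k}{\Delta}|\ge c_2\sqrt{NK},\qquad\sum_k\|Z_k\|\le10\sqrt{NK}
\]
hold together with probability at least $0.8$.

By \eqref{eq:cube}, some $W\in\cW_\beta$ has $g_W(k)=y_0+a\,{\rm sign}\ip{Z_k}{\Delta}\,\Delta$ for all $k$. If the constant $c$ in the theorem is small enough, some $W'\in\cW'$ is uniformly within $\eta=c_2a/20$ of $W$. Therefore
\[
 \Gamma(S_2)\ge2a\sum_k|\ip{Z_k}{\Delta}|-2\eta\sum_k\|Z_k\|-N(a+\eta)^2\ge(c_1c_2-4c_1^2)K .
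\]
For $c_1\le c_2/40$ and large $N$, this exceeds $10(c_1^2K+2)$. Thus $\Gamma(S_2)>\Gamma(S_1)$ with probability at least $0.7$.

\paragraph{Part (c).}
Add to the model of part (a) a sign $\sigma$ that equals $\iota\omega_k$ with probability $3/4$, independently of $\theta$ given $U$. Let $X=(U,\sigma)$ and $S_1=U$, and let $S_2$ encode $\sigma$. Then $S_1$ is smoothly sufficient. Since $\E[\iota\omega_k|\sigma]=\sigma/2$, we have $\cC(S_2)=\frac34a^2\|\Delta\|^2$.

The decoder $\wh W_1$ sees only the data of part (a). So for some $\omega$, $\cE(S_1,\wh W_1)\ge0.9\,a^2\|\Delta\|^2$ with probability at least $0.9$. On the other hand, $\cE(S_2,\wh W_2)-\cC(S_2)$ is the squared error of two group means, and has expectation $O(1/N)$. Since $Na^2=c_1^2K\to\infty$, we get $\cE(S_2,\wh W_2)\le0.8\,a^2\|\Delta\|^2$ with probability at least $0.9$ for large $N$. \qed

\section{Proof of Technical Lemmas}\label{app:lemmas}

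\subsection{Proof of Lemma~\ref{lem:balanced}}

\paragraph{One level.}
Let $\Psi\in\R^{N\times k}$ have rows $x_i^T$, and let $t\in[0,1]^N$. We claim that there is a symmetric matrix $B'$ such that
\begin{equation}\label{eq:onelevel}
 0\preceq B'\preceq2\diag(B'),\qquad B'_{ii}\le t_i,\qquad\sum_i(t_i-B'_{ii})\le2k,\qquad\|B'-\diag(B')\|_{\rm F}\le2\sqrt k,
\end{equation}
and $B'\Psi=0$.

Fix $\lambda>0$. For $w\in\prod_i[0,2t_i]$, let $D_w$ be the diagonal matrix with entries $w_i$, and put
\[
 h_i(w)=x_i^T(\lambda I+\Psi^TD_w\Psi)^{-1}x_i .
\]
Each $h_i$ is continuous, and is either positive or identically zero. With the convention $1/0=\infty$, the map with coordinates
\[
 w\mapsto\min\Big\{\frac{t_i}{1-\min(w_ih_i(w),1/2)},\ \frac1{2h_i(w)}\Big\}
\]
is continuous and sends $\prod_i[0,2t_i]$ into itself. By Brouwer's theorem it has a fixed point $w$. Define
\[
 P=D_w^{1/2}\Psi(\lambda I+\Psi^TD_w\Psi)^{-1}\Psi^TD_w^{1/2},\qquad B^\lambda=D_w^{1/2}(I-P)D_w^{1/2}.
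\]
Then $0\preceq P\preceq I$, $\tr P\le k$, $P_{ii}=w_ih_i(w)$ and $B^\lambda_{ii}=w_i(1-P_{ii})$.

The fixed-point equation gives $P_{ii}\le1/2$ and $B^\lambda_{ii}\le t_i$, with $B^\lambda_{ii}=t_i$ unless $P_{ii}=1/2$. At most $2k$ indices have $P_{ii}=1/2$, so $\sum_i(t_i-B^\lambda_{ii})\le2k$. Since $B^\lambda_{ii}\ge w_i/2$, we have $0\preceq B^\lambda\preceq D_w\preceq2\diag(B^\lambda)$. The off-diagonal part of $B^\lambda$ is that of $-D_w^{1/2}PD_w^{1/2}$, so its Frobenius norm is at most $2\|P\|_{\rm F}\le2\sqrt k$. Thus $B^\lambda$ satisfies \eqref{eq:onelevel}.

Finally,
\[
 y^TB^\lambda y=\min_{z\in\R^k}\Big\{\sum_iw_i(y_i-x_i^Tz)^2+\lambda\|z\|^2\Big\},
\]
so $\Psi^TB^\lambda\Psi\preceq\lambda I$. The conditions \eqref{eq:onelevel} define a compact set. Any limit point $B'$ of $B^\lambda$ as $\lambda\to0$ therefore satisfies \eqref{eq:onelevel} and $\Psi^TB'\Psi=0$. As $B'\succeq0$, this implies $B'\Psi=0$.

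\paragraph{Recursion.}
Start with $t^{(0)}=(1,\dots,1)$. For $l=0,\dots,J$, apply the claim to $t^{(l)}$ and to a matrix with $k_l$ columns that span the evaluation vectors of $\cF_{k_l}$. Call the result $B_l$, and put $t_i^{(l+1)}=t_i^{(l)}-(B_l)_{ii}$. Let $B_{J+1}$ be the diagonal matrix with entries $t^{(J+1)}_i$.

Then $B=\sum_lB_l$ has unit diagonal, and $\tr B_l\le\sum_it_i^{(l)}\le2k_{l-1}$ for $l\ge1$. So $B$ is balanced, and
\[
 \|B-I\|_{\rm F}\le\sum_{l=0}^J2\sqrt{K2^{-l}}\le7\sqrt K .
\]

\paragraph{Properties of balanced matrices.}
Summing condition 1 of Definition~\ref{def:balanced} over $l$ gives $0\preceq B\preceq2I$. By condition 2, subtracting an element of $\cF_{k_l}\otimes\cH$ from $g_W$ does not change $\ip{G}{B_lG}$. Writing $\delta_k=\delta_k(W)$, condition 1 then gives $\ip{G}{B_lG}\le2\delta_{k_l}^2\tr B_l$. Using $\tr B_0\le N$ and condition 3,
\[
 \ip{G}{BG}\le2N\delta_K^2+8\sum_{l=1}^Jk_l\delta_{k_l}^2+4\delta_0^2 .
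\]
The sequence $\delta_k$ is nonincreasing, so $k_l\delta_{k_l}^2\le2\sum_{k_l/2<k\le k_l}\delta_k^2$. This proves \eqref{eq:bias}. \qed

\subsection{Proof of Lemma~\ref{lem:hw}}

We adapt the decoupling argument of \citet{rudelson}. Let $\mathcal I$ be a uniformly random subset of $[N]$. Since $H$ has zero diagonal,
\[
 \ip{e}{He}=4\,\E_{\mathcal I}\sum_{i\in\mathcal I,\,j\notin\mathcal I}G_{ij},\qquad G_{ij}=H_{ij}\ip{e_i}{e_j}.
\]
Apply Jensen's inequality in $\mathcal I$. Then symmetrize each of the two independent groups of variables, conditionally on the other. With independent uniform signs $\epsilon_i$, this gives
\[
 \E e^{\lambda\ip{e}{He}}\le\E\exp\Big(16\lambda\sum_{i\in\mathcal I,\,j\notin\mathcal I}\epsilon_i\epsilon_jG_{ij}\Big).
\]

Regard $G$ as a matrix indexed by $\mathcal I\times\mathcal I^c$. Clearly $\|G\|_{\rm F}\le4\|H\|_{\rm F}$. Also $\|G\|_{\rm op}\le4$, because for $x$ supported on $\mathcal I$ and $y$ supported on $\mathcal I^c$,
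\[
 x^TGy=\ip{(x_ie_i)_i}{H(y_je_j)_j}\le4\|x\|\,\|y\| .
\]
Condition on $(\mathcal I,e)$. Since $\cosh x\le e^{x^2/2}$, we may replace the signs by standard Gaussian variables, one at a time, without decreasing the expectation. If $\varsigma_k$ are the singular values of $G$, the conditional expectation is therefore at most
\[
 \prod_k(1-256\lambda^2\varsigma_k^2)^{-1/2}\le\exp\big(4096\,\lambda^2\|H\|_{\rm F}^2\big)
 \qquad\text{for }|\lambda|\le1/128 .
\]
Chernoff's bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:planted} and Remark~\ref{rem:entropy}}\label{app:planted}

Let $P_0$ be the law of the training set under $\Pi\otimes\nu^{\otimes M}$. Let $\overline P_j$ be the average of $P_{j,\omega}^{\otimes N}$ over $\omega$. For independent uniform sign vectors $\omega,\omega'$,
\[
 \int\Big(\frac{{\rm d}\overline P_j}{{\rm d}P_0}\Big)^2{\rm d}P_0
 =\E\Big(1+\frac vK\sum_k\omega_k\omega_k'\Big)^N
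 \le\cosh^K\Big(\frac{Nv}K\Big)
 \le\min\big\{e^{Nv},e^{N^2v^2/(2K)}\big\}\le\sqrt M .
\]
Some $j$ has $P_0(\wh S=S_j)\le1/M$. By the Cauchy--Schwarz inequality, $\overline P_j(\wh S=S_j)\le M^{-1/4}<6/7$. This proves the lemma.

For Remark~\ref{rem:entropy}, take $M=2$. Let $w_1,\dots,w_J$ be orthonormal mean-zero functions in $L^2(\nu)$ with values in $\{-1,1\}$. Use the decoders $(1+aw_k(s)\tau)\Pi$ with $a^2=\log J/(2N)$, and average over $k\in[J]$ in place of $\omega$. The second moment is then at most $1+e^{Na^2}/J=1+J^{-1/2}\le\sqrt2$. As above, the wrong summary is selected with probability at least $1/7$, and its compression error is $a^2\|\Delta\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

\paragraph{Two measures with equal moments.}
Let $L=\lceil2\log m\rceil$ and $\lambda_0=\eta/(64L)$. Let $P$ be a polynomial of degree at most $L$ with $P(0)=0$, and let $\|P\|$ be its sup norm on $[0,L/32]$. Markov's polynomial inequality states that $\sup|P'|\le(2L^2/x)\sup|P|$ on an interval of length $x$. Hence $|P|\le64L\lambda_0\|P\|=\eta\|P\|$ on $[0,\lambda_0]$.

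In particular, $\|P\|$ is attained on $[\lambda_0,L/32]$, and $|P(\lambda_0)|\le\eta\|P\|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\xi=\xi^+-\xi^-$ on $[\lambda_0,L/32]$, of total variation norm at most $\eta$, such that $P(\lambda_0)=\int P\,{\rm d}\xi$ for all such $P$. Let $\xi_0=\xi^+$, and let $\xi_1$ be $\xi^-$ plus a unit mass at $\lambda_0$. Writing $|\xi_i|$ for total mass, we have
\begin{equation}\label{eq:moments}
 \int\lambda^r\,{\rm d}\xi_0=\int\lambda^r\,{\rm d}\xi_1\quad(1\le r\le L),\qquad
 |\xi_0|\le\eta,\qquad|\xi_1|\ge1,\qquad|\xi_0|+|\xi_1|\le1+\eta .
\end{equation}

\paragraph{The laws $Q_0$ and $Q_1$.}
Put $Z=\int\lambda^{-1}\,{\rm d}(\xi_0+\xi_1)\in[1/\lambda_0,2/\lambda_0]$ and $K=\lceil2mZ\rceil\le C\eta^{-1}m\log m$. Under $Q_i$, the $K$ cells independently receive intensities $(u_k^+,u_k^-)$ of one of two types.
\begin{itemize}
\item With probability $\xi_i({\rm d}\lambda)/(Z\lambda)$, the cell is \emph{shared} and has intensities $(\lambda,\lambda)$.
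\item With probability $\xi_{1-i}({\rm d}\lambda)/(Z\lambda)$, the cell is \emph{one-sided}. It then has intensities $(2\lambda,0)$ or $(0,2\lambda)$, with equal chances.
\end{itemize}
Let $\Sigma_\pm=\sum_ku_k^\pm$ and $q^\pm=u^\pm/\Sigma_\pm$, with an arbitrary choice if $\Sigma_\pm=0$. Let $\Sigma_{\rm sh}$ be the sum of $\lambda$ over the shared cells. When $\Sigma_\pm>0$, we have $O(q)=2\Sigma_{\rm sh}/(\Sigma_++\Sigma_-)$. The means are
\[
 \E\Sigma_\pm=K(|\xi_0|+|\xi_1|)/Z\ge2m,\qquad\E\Sigma_{\rm sh}=K|\xi_i|/Z .
\]
All three means are $O(m)$ and all summands are at most $L/16$, so the variances are $O(mL)$. Hence $O(q)=|\xi_i|/(|\xi_0|+|\xi_1|)+o_P(1)$ under $Q_i$. Together with \eqref{eq:moments}, this proves (i).

\paragraph{Indistinguishability.}
Given the intensities, draw independent counts $n_k^\pm\sim{\rm Poisson}(u_k^\pm)$. For either type of cell, the total $n_k^++n_k^-$ is Poisson with mean $2\lambda$. Given the total, the law of its split between the two signs depends only on the type. It is the same for both types when the total is $0$ or $1$. So the total variation distance between the laws of $(n_k^+,n_k^-)$ under $Q_0$ and $Q_1$ is at most
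\[
 \sum_{j\ge2}\bigg|\int e^{-2\lambda}\frac{(2\lambda)^j}{j!}\,\frac{(\xi_1-\xi_0)({\rm d}\lambda)}{Z\lambda}\bigg| .
\]
Expand $e^{-2\lambda}(2\lambda)^j$ in powers $\lambda^r$, where $r\ge j\ge2$. By \eqref{eq:moments}, the terms with $r\le L+1$ vanish. Since $(\xi_0+\xi_1)({\rm d}\lambda)/(Z\lambda)$ is a probability measure on $[0,L/32]$, the remaining terms sum to at most
\[
 \sum_{r>L+1}\frac{(L/8)^r}{r!}\le\sum_{r>L+1}\Big(\frac e8\Big)^r\le2^{-L}.
\]
The laws of the full arrays of counts are therefore within $K2^{-L}\to0$ of each other.

With probability tending to one, the total count of each sign is at least $m$. Given the intensities and this event, list the points of each sign in uniformly random order and keep the first $m$. This produces independent samples of size $m$ from $q^+$ and from $q^-$. The operation uses only the counts, so (ii) follows. \qed

\end{document}
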